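\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{LRC: Quadratic SETH Lower Bounds for Directed $k$-Cycle\\ and Demand-Aware Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce line-register compression (LRC), a reduction that checks an $N$-bit assignment along a path in a graph of size about $2^{N/2}$. A vertex stores one integer for every two variables. A telescoping sum of squares forces all readings of a variable to agree.
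We use LRC to prove that the Strong Exponential Time Hypothesis (SETH) implies the $k$-cycle hypothesis: for every $\eps>0$ there is a constant $k$ such that directed $k$-cycles in graphs of size $M$ cannot be detected in time $O(M^{2-\eps})$. The exponent $2$ is optimal. Earlier reductions from satisfiability problems reached $3/2$.
Under SETH, knowing the query demand therefore gives no polynomial worst-case saving over one Dijkstra search per query. This holds on undirected graphs of maximum degree three. If edge costs arrive later, it holds after any polynomial amount of training on the graph and the demand.
We also obtain tight SETH bounds for directed girth, radius, second shortest paths, transitive reduction, and dynamic $s$--$t$ reachability in sparse graphs. Without any hypothesis, a special case of the construction forces A* to expand $n^{1-o(1)}$ vertices even with $n^{1-o(1)}$ landmarks chosen for the demand.
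\end{abstract}

\section{Introduction}
\label{sec:intro}

Exact routing systems spend time offline to make later queries cheaper. ALT \cite{gh05} precomputes landmark distances and turns them into lower bounds for A* \cite{hnr68}. Le and Ngo \cite{ln26} fit these bounds to a query distribution while keeping them admissible, also in a contextual setting where edge costs change between instances. Their guarantee concerns the mean heuristic value. Search effort and the recovery of offline cost are measured by experiment, and their hardness theorem covers neither.

Behind such methods lies a question about total work. Can knowledge of the demand guarantee a polynomial saving on every sparse graph? We give the algorithm as much knowledge as possible: it sees all $p$ query pairs in advance and may use any technique. On a graph with $M$ vertices and arcs in total, repeated Dijkstra search takes $\tilde O(pM)$ time. For $p$ close to $M$, the question is whether quadratic time is necessary.

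A special case asks whether some vertex of a layered graph can return to itself. This is directed $k$-cycle detection. It takes $\tilde O(M^{2-1/\lceil k/2\rceil})$ time \cite{ayz97}, and the exponents obtained with matrix multiplication also tend to $2$ \cite{yz04,dvv19}. The \emph{$k$-cycle hypothesis} states that this limit is correct \cite{ahrvw19}. It has served as a separate assumption for dynamic and approximation lower bounds \cite{ahrvw19,pvw20,dv20}.

The evidence for it has been incomplete. Reductions from Max-3-SAT and hyperclique detection give only the limiting exponent $3/2$ \cite{lvw18,lv20}. Quadratic bounds were known for combinatorial algorithms, and for weighted cycles under the minimum-weight clique hypothesis \cite{lvw18}. Alman and Vassilevska Williams \cite{av26} recently refuted that hypothesis. Their algorithm does not affect SETH.

\paragraph{LRC.} A quadratic lower bound from SETH needs a graph whose vertices remember only half of an assignment. The other half must still be readable many times. LRC groups the variables into pairs of integers $(x,y)$. After a pair has been read $\tau$ times, its \emph{register} holds the single integer $x+\tau y$. To read the pair, an arc guesses $y$, recovers $x$, and adds the guess to the register. A path could guess differently at different times. We charge it the sum of the squared deviations of its guesses from $y$. The mixed terms in this sum telescope, so the true $y$ is needed only at the two ends of the path. A query pair supplies it there.

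Our contributions are:

\textbf{(C1) SETH implies the $k$-cycle hypothesis.}
We give a deterministic reduction that preserves the number of solutions (Theorem~\ref{thm:reduction}). It derives the $k$-cycle hypothesis from SETH and, separately, from the $3$-uniform hyperclique hypothesis. For unbounded $k$, hardness of branching-program satisfiability suffices (Theorem~\ref{thm:cycle}). To our knowledge, none of these implications was known.

\textbf{(C2) Tight bounds for sparse shortest-path problems.}
Under SETH, repeated Dijkstra search has the optimal exponent for a given list of queries, at every polynomial list length up to the graph size (Theorem~\ref{thm:routing}). We also determine the exponent of several static and dynamic problems on sparse graphs (Corollary~\ref{cor:others}).

\textbf{(C3) An unconditional limit for landmark heuristics.}
We give a graph and a demand on which almost linear label memory still leaves an almost linear search space (Proposition~\ref{prop:labels}). The bound covers landmark selection and every linear or nonlinear compression into $1$-Lipschitz labels.

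\section{Background and notation}
\label{sec:background}

\subsection{Graphs, demand, and heuristics}

The \emph{size} of a graph $G=(V,E)$ is $M=|V|+|E|$. We write $n=|V|$, use $d$ for shortest-path distance, and put $[D]=\{0,\ldots,D-1\}$. Logarithms have base two, and $\tilde O$ hides polylogarithmic factors.

\begin{definition}[Layered instance]
\label{def:layered}
A layered instance of depth $k\geq3$ is a directed graph with layers $V_0,\ldots,V_k$, in which every arc goes from one layer to the next. The outer layers are $V_0=\{s_1,\ldots,s_p\}$ and $V_k=\{t_1,\ldots,t_p\}$. The pairs $(s_i,t_i)$ are its \emph{terminal pairs}. The instance is \emph{positive} if $s_i$ reaches $t_i$ for some $i$.
\end{definition}

\paragraph{Cycles.} The \emph{closure} of an instance identifies each $s_i$ with $t_i$. Every directed cycle in the closure has length divisible by $k$. Its $k$-cycles are exactly the paths that join a terminal pair. A lower bound for deciding positivity is therefore a lower bound for directed $k$-cycle detection.

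\paragraph{Label heuristics.} On an undirected graph, a \emph{label} is a function $\phi:V\to\mathbb R$ with $|\phi(u)-\phi(v)|\leq d(u,v)$. Any $m$ labels define the consistent heuristic
\begin{equation}
\label{eq:heuristic}
h(u,t)=\max_{i\leq m}|\phi_i(u)-\phi_i(t)|.
\end{equation}
Landmark distances and the compressed labels of \cite{ln26} are examples. With a consistent heuristic, A* expands every vertex $v$ with $d(s,v)+h(v,t)<d(s,t)$, however it breaks ties \cite{dp85}.

\subsection{Hardness hypotheses}

Algorithms run on a word RAM and may be randomized with error at most $1/3$. The hypotheses refer to the same model.

\paragraph{SETH.} For every $\delta>0$ there is an $a$ such that satisfiability of $a$-CNF formulas on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm \cite{ip01}.

\paragraph{Hyperclique hypothesis.} For every $\ell\geq4$ and $\delta>0$, no $O(D^{\ell-\delta})$-time algorithm decides whether a $3$-uniform hypergraph on $D$ vertices has $\ell$ vertices all of whose triples are hyperedges \cite{lvw18}.

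\paragraph{Branching programs.} A nondeterministic branching program is an acyclic directed multigraph with a source, a sink, and a literal on each arc. An assignment satisfies it if all literals on some source--sink path are true. A De Morgan formula with $S$ leaves has such a program of size $O(S)$. Assuming that programs of size $2^{o(N)}$ have no $O(2^{(1-\delta)N})$-time satisfiability algorithm is thus weaker than assuming SETH \cite{ahvw16}.

\section{Method: LRC}
\label{sec:method}

We begin with one format for all three source problems (Section~\ref{sec:programs}). We then build a weighted layered graph (Section~\ref{sec:pipeline}) and show that its weights detect inconsistent readings (Section~\ref{sec:consistency}). Removing the weights gives the reduction, and choosing its parameters gives the main theorem (Section~\ref{sec:cycle}).

\begin{table}[htbp]
\centering\small
\caption{Notation for Section~\ref{sec:method}.}
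\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$B$, $D$ & number of variable pairs, and domain size of each variable\\
$r$, $a$, $W$ & number of tests, pairs read per test, and control states\\
$I_j$, $R_j$ & pairs read by test $j$, and transitions it allows\\
$\tau_{j,b}$, $r_b$ & readings of pair $b$ before test $j$, and in total\\
$z_b$, $u_{j,b}$ & register of pair $b$, and the guess for $y_b$ at test $j$\\
$k=2B+r$ & depth of the constructed graph\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Test programs}
\label{sec:programs}

\begin{definition}[Test program]
Fix integers $1\leq a\leq B$, $D\geq2$, $W\geq1$, and $r\geq0$. A test program has variable pairs $(x_b,y_b)\in[D]^2$ for $b=1,\ldots,B$. Its \emph{schedule} is a list of sets $I_1,\ldots,I_r\subseteq\{1,\ldots,B\}$, each of size at most $a$. Test $j$ is a relation
\[
R_j\subseteq[W]\times([D]^2)^{I_j}\times[W],
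\]
given as a table. An \emph{accepting run} consists of $x,y\in[D]^B$ and states $q_0,\ldots,q_r\in[W]$ with $q_0=q_r=0$ and
\[
\big(q_{j-1},(x_b,y_b)_{b\in I_j},q_j\big)\in R_j\qquad(j=1,\ldots,r).
\]
\end{definition}

For $W=1$, this is a constraint satisfaction problem. We write $\tau_{j,b}=|\{i<j:b\in I_i\}|$ and $r_b=|\{j:b\in I_j\}|$. Both counts depend only on the schedule.

\subsection{Construction pipeline}
\label{sec:pipeline}

Put $Z=(r+1)D$ and $k=2B+r$. The weighted graph $H$ has layers $0,\ldots,k$, each a copy of $[Z]^B\times[W]$. A vertex $(z,q)$ holds $B$ registers and a control state. For $y\in[D]^B$, let $s_y$ and $t_y$ be the copies of $(y,0)$ in layers $0$ and $k$. The $k$ steps between layers come in three phases. An arc leaves unchanged every register that its rule does not mention.

\begin{enumerate}
\item \textbf{Load.} There is one step for each $b=1,\ldots,B$. From a vertex $(z,0)$ with $z_b\in[D]$, choose any $\xi\in[D]$ and replace $z_b$ by $\xi$. The state stays $0$. The arc has weight $2\xi z_b+r_bz_b^2$.
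\item \textbf{Test.} There is one step for each $j=1,\ldots,r$. From a vertex $(z,q)$, choose guesses $u\in[D]^{I_j}$ and a state $q'$ such that
\begin{equation}
\label{eq:test}
\big(q,\,(z_b-\tau_{j,b}u_b,\ u_b)_{b\in I_j},\,q'\big)\in R_j.
\end{equation}
Replace $z_b$ by $z_b+u_b$ for each $b\in I_j$, and replace $q$ by $q'$. The arc has weight $\sum_{b\in I_j}u_b^2$.
\item \textbf{Unload.} There is one step for each $b=1,\ldots,B$. From a vertex $(z,0)$, choose any $\eta\in[D]$ and replace $z_b$ by $\eta$. The state stays $0$. The arc has weight $-2\eta z_b$.
\end{enumerate}

In each weight, $z_b$ is the value at the tail of the arc. Equation~\eqref{eq:test} requires $z_b-\tau_{j,b}u_b\in[D]$. Since $\tau_{j,b}+1\leq r$, the new register value is at most $(r+1)(D-1)<Z$. The two ends of an arc determine its choices, so $H$ has no parallel arcs. Every out-degree is at most $D^aW$.

\subsection{Consistency from a sum of squares}
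\label{sec:consistency}

After loading, a vertex no longer determines $y$. The total weight still compares every guess with it.

\begin{lemma}[Weight identity]
\label{lem:weight}
Consider a path in $H$ from $s_y$ to $t_y$, and let $u_{j,b}$ be its guess for pair $b$ at test $j$.
\begin{enumerate}
\item[(a)] The path has weight
\begin{equation}
\label{eq:squares}
\sum_{b=1}^B\ \sum_{j:\,b\in I_j}(u_{j,b}-y_b)^2.
\end{equation}
\item[(b)] The zero-weight paths from $s_y$ to $t_y$, taken over all $y$, are in bijection with the accepting runs.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} Fix $b$, and let sums over $j$ range over the $r_b$ tests that read it. The register holds $y_b$ until its load step, which writes some $x_b$. After the tests it holds $x_b+\sum_ju_{j,b}$. Its unload step writes $y_b$, because the path ends at $t_y$. The total weight due to this register is
\[
2x_by_b+r_by_b^2+\sum_ju_{j,b}^2-2y_b\Big(x_b+\sum_ju_{j,b}\Big)=\sum_j(u_{j,b}-y_b)^2.
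\]
Summing over $b$ gives Eq.~\eqref{eq:squares}.

\emph{(b)} On a zero-weight path, every guess $u_{j,b}$ equals $y_b$. Before test $j$, register $b$ therefore holds $x_b+\tau_{j,b}y_b$, and Eq.~\eqref{eq:test} checks the same pair $(x_b,y_b)$ at every reading. The load and unload rules force $q_0=q_r=0$. Thus $x$, $y$, and the states form an accepting run.

Conversely, take an accepting run. Start at $s_y$, load $x$, guess $y_b$ at every reading, follow the states of the run, and unload $y$. All these arcs exist, and the weight is zero. The two maps are inverse to each other.
\end{proof}

\begin{example}[Passing every test is not enough]
Let $B=W=1$ and $D=r=2$. The first test allows only $(x,y)=(0,1)$, and the second allows only $(1,0)$. There is no accepting run. A path can still pass both tests: it loads $0$, guesses $1$, and then guesses $0$. Its weight is $0+1+0-0=1$ between $s_0$ and $t_0$, and $2+1+0-2=1$ between $s_1$ and $t_1$. Between $s_0$ and $t_1$ it has weight $-1$, so the lemma needs matching terminals.
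\end{example}

The weights grow with $D^2$, whereas the layers grow with $D^B$. We can therefore store the running weight in the vertex at little cost.

\begin{theorem}[Line-register compression]
\label{thm:reduction}
Given a test program with $r\geq1$, put
\[
k=2B+r,\qquad M_0=6kB\,(r+1)^{B+1}\,W^2\,D^{B+a+2}.
\]
A deterministic $\tilde O(M_0)$-time algorithm builds a layered instance $G$ of depth $k$ and size at most $M_0$, with $D^B$ terminal pairs and the following properties.
\begin{enumerate}
\item[(a)] \emph{Solutions.} The paths that join a terminal pair are in bijection with the accepting runs.
\item[(b)] \emph{Fixed topology.} Let $\widehat G$ be the instance for the same parameters and schedule in which every test allows all transitions. Then $G$ is a spanning subgraph of $\widehat G$, and every terminal pair is joined in $\widehat G$.
\end{enumerate}
\end{theorem}

\begin{proof}
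Put $\Lambda=2B(r+1)D^2$. Along any path of $H$, the load and test weights are non-negative and sum to at most $B(2+2r)(D-1)^2<\Lambda$. The unload weights come last and are non-positive. Every prefix of a zero-weight path from layer $0$ to layer $k$ thus has weight in $[\Lambda]$.

In the inner layers, $G$ has a vertex $(v,c)$ for each vertex $v$ of $H$ and each $c\in[\Lambda]$. In the outer layers, it has only the terminals $(s_y,0)$ and $(t_y,0)$. An arc $v\to v'$ of weight $\omega$ gives the arc $(v,c)\to(v',c+\omega)$ whenever both ends exist. Paths from $(s_y,0)$ to $(t_y,0)$ correspond exactly to zero-weight paths from $s_y$ to $t_y$. Lemma~\ref{lem:weight}(b) gives~(a).

Enlarging a test only adds arcs. When all transitions are allowed, every $y$ belongs to an accepting run. This gives~(b).

A layer has at most $X=Z^BW\Lambda=2B(r+1)^{B+1}WD^{B+2}$ vertices. The size is at most $(k+1)X+kXD^aW\leq3kXD^aW=M_0$. We build the arcs by trying all choices at each vertex. Each trial uses $O(B)$ arithmetic operations and one table lookup, and $B\leq\log M_0$.
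\end{proof}

\subsection{Quadratic hardness of directed cycles}
\label{sec:cycle}

A program has $D^{2B}$ assignments. When $B$ is much larger than $a$, the graph size is close to the square root of this number.

\begin{theorem}[The $k$-cycle hypothesis follows from SETH]
\label{thm:cycle}
Each statement holds both for deciding positivity of depth-$k$ layered instances and for detecting directed $k$-cycles, in graphs of size $M$.
\begin{enumerate}
\item[(a)] \emph{SETH.} Under SETH, for every $\eps>0$ there is a $k_0$ such that no fixed $k\geq k_0$ admits an $O(M^{2-\eps})$-time algorithm.
\item[(b)] \emph{Hypercliques.} Under the hyperclique hypothesis, no fixed $k\geq216$ admits an $O(M^{2-6k^{-1/3}})$-time algorithm.
\item[(c)] \emph{Branching programs.} Let $k$ be part of the input and $0<\eps\leq1$. An $O(M^{2-\eps})$-time algorithm would decide satisfiability of nondeterministic branching programs with $N$ variables and size $2^{o(N)}$ in time $2^{(1-\eps/2+o(1))N}$.
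\end{enumerate}
\end{theorem}

\begin{proof}
By taking closures, it suffices to treat layered instances. We can increase the depth by appending tests that read nothing and keep the state. For fixed $B$ and $k$, this changes $M_0$ by a constant factor.

\emph{(a)} Assume $\eps\leq1$. SETH gives an $a$ such that $a$-CNF satisfiability has no $O(2^{(1-\eps/5)N})$-time algorithm. Put
\[
B=\lceil4(a+2)/\eps\rceil,\qquad D=2^{\lceil N/(2B)\rceil},\qquad W=1,\qquad k_0=2B+\binom Ba.
\]
Add dummy variables and split the Boolean variables into $2B$ groups of $\log D$ bits. These groups are the program variables $x_b,y_b$. Use one test for each $a$-subset of the $B$ pairs. It checks all clauses whose variables lie in those pairs. Each clause meets at most $a$ pairs, so some test checks it. The program has an accepting run exactly when the formula is satisfiable.

Filling the tables takes $D^{2a}\poly(N)$ time. Since $a$, $B$, and $k$ are constants,
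\begin{equation}
\label{eq:size}
M_0=O(D^{B+a+2})=O\big(2^{(1+\eps/4)N/2}\big).
\end{equation}
An $O(M^{2-\eps})$-time algorithm would decide the formula in time
\[
2^{(1+\eps/4)(1-\eps/2)N}\poly(N)\leq2^{(1-\eps/4)N}\poly(N).
\]
This contradicts the choice of $a$.

\emph{(b)} Let $B\geq3$ be the largest integer with $2B+\binom B3\leq k$. Maximality gives
\[
k<2(B+1)+(B+1)^3/6\leq(B+5)^3/6,
\]
so $B+5>(6k)^{1/3}$. Let the $2B$ variables range over the $D$ vertices of a hypergraph. Take $a=3$, $W=1$, and one test for every three pairs. It checks that the six vertices are distinct and that all their triples are hyperedges. Accepting runs are then ordered $2B$-cliques, and $M_0=O(D^{B+5})$. The exponent $2-6k^{-1/3}$ is at least one, so it also covers the construction time. We would detect $2B$-cliques with exponent
\[
(B+5)(2-6k^{-1/3})<2B+10-6\cdot6^{1/3}<2B-0.9.
\]

\emph{(c)} Let the branching program have size at most $S$, where $N\leq S\leq2^N$. Put $t=\lceil\sqrt{N\log S}\rceil$, $D=2^t$, and $B=\lceil N/(2t)\rceil$. Group the bits as in~(a). Take $a=1$ and $W=S$, with control states representing nodes. The schedule reads the pairs $1,\ldots,B$ in order, $S$ times, so $r=SB$. A test allows staying at the current node. It also allows following one arc whose literal belongs to the pair being read and is true. Number the nodes separately at each time, so that state $0$ is the source at time $0$ and the sink at time $r$.

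A source--sink path has fewer than $S$ arcs, and each pass over the pairs can follow its next arc. Hence an accepting run exists exactly when the branching program is satisfiable. We have $Bt\leq N/2+t$ and $\log(r+1)=O(\log S)$, so
\[
\log M_0=Bt+3t+O(B\log S)\leq N/2+O\big(\sqrt{N\log S}\big).
\]
For $S=2^{o(N)}$, this is $N/2+o(N)$, which proves the claim.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Hardness of sparse cycles and paths.} The closest work is by Lincoln, Vassilevska Williams, and Williams \cite{lvw18}. They arrange variables on a circle and let a vertex store a sliding window. Every two variables share a window of about half the circle, which gives quadratic bounds from clique problems. Every three variables share a window only at about two thirds, which gives the exponent $3/2$ from hypercliques. LRC keeps their circular layering and changes what a vertex stores. Any fixed number of variables can then be read together with about half of the memory. Agarwal and Ramachandran \cite{ar18} organize sparse path problems around a conjecture on minimum-weight cycles. Dalirrooyfard et al.\ \cite{djvw22} study approximation and hardness for a given list of $n$ pairs.

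\paragraph{Convexity as a consistency check.} Using sums of squares to force equality goes back to Behrend \cite{b46}. It appears in reductions between weighted and unweighted clique problems \cite{alw14} and in the SETH bound for Subset Sum \cite{abhs19}. Kosowski, Uzna\'nski, and Zuzic \cite{kuz19} prove hub-labeling lower bounds with layered graphs that change one coordinate per step and charge its squared displacement. Our test arcs use the same kind of cost. The new ingredients are the reading of two variables from one moving register and the load and unload weights that turn a closed path into the certificate~\eqref{eq:squares}.

\paragraph{Radius and dynamic problems.} Sparse diameter has a quadratic SETH bound \cite{rv13}. For radius, Abboud, Vassilevska Williams, and Wang \cite{avw16} use the Hitting Set conjecture. A deterministic derivation of that conjecture from SETH would refute nondeterministic SETH \cite{cgimps16}. Our bound for exact radius does not pass through Hitting Set. Theorem~\ref{thm:cycle}(a) also places every lower bound proved from the $k$-cycle hypothesis under SETH, including those in \cite{ahrvw19,pvw20,dv20}.

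\paragraph{Landmarks and search effort.} Minimizing the ALT search space is NP-hard \cite{bckkw10}. Eden, Indyk, and Xu \cite{eix22} show that $m$ landmarks give mean overhead $O(n/m)$ for uniform independent endpoints, under favorable tie-breaking. They also prove matching lower bounds. Proposition~\ref{prop:labels} shows that no comparable upper bound holds for arbitrary demand, even when the labels are chosen for it.

\section{Consequences}
\label{sec:consequences}

We first return to demand-aware routing. We then treat other sparse graph problems and the unconditional bound for A*.

\subsection{Demand-aware and contextual routing}

\begin{theorem}[Repeated search is optimal]
\label{thm:routing}
Assume SETH, and fix $0<\alpha\leq1$, $\eps>0$, and $c\geq1$. The input is a connected undirected $n$-vertex graph of maximum degree three, with a list of at most $n^\alpha$ query pairs.
\begin{enumerate}
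\item[(a)] \emph{Static costs.} No algorithm computes the listed distances under unit costs in time $O(n^{1+\alpha-\eps})$.
\item[(b)] \emph{Contextual costs.} No algorithm preprocesses the graph and the list in time $O(n^c)$ and then, given edge costs in $\{1,2\}$, computes the listed distances in time $O(n^{1+\alpha-\eps})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Binary trees of equal depth reduce the degrees of $\widehat G$ and keep it layered. Give cost $2$ to the arcs missing from $G$. An undirected distance then equals the number of levels exactly when the directed path exists in $G$. To pay for preprocessing, enumerate most variables of the formula. All restricted formulas share $\widehat G$ and its terminal pairs. Appendix~\ref{app:routing} contains the complete argument.
\end{proof}

\paragraph{Interpreting the bound.} One search per query takes $\tilde O(n^{1+\alpha})$ time, so both parts are tight. By~(a), a method whose offline cost is polynomially below this value cannot guarantee mean query time $O(n^{1-\eps})$ on the demand it was trained for. Part~(b) allows any polynomial training budget when the costs are revealed afterwards. Neither part restricts the memory layout or the search procedure.

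\subsection{Other sparse graph problems}

\begin{corollary}[Tight exponents under SETH]
\label{cor:others}
Assume SETH and fix $\eps>0$. None of the problems (a)--(e) has an $O(M^{2-\eps})$-time algorithm on graphs of size $M$:
\begin{enumerate}
\item[(a)] approximating the girth of an unweighted digraph within a factor less than $2$;
\item[(b)] detecting an undirected $k$-cycle, or an undirected $2k$-cycle, for any fixed odd $k$ that is large enough in terms of $\eps$;
\item[(c)] computing the radius of an unweighted undirected graph;
\item[(d)] computing the second shortest simple path, or all replacement-path lengths, in a digraph with positive integer weights $O(M)$;
\item[(e)] deciding whether an acyclic digraph equals its transitive reduction.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(f)] fully dynamic $s$--$t$ reachability in digraphs of size at most $M$ has no algorithm with polynomial preprocessing and amortized update and query time $O(M^{1-\eps})$.
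\end{enumerate}
\end{corollary}

Problems (a)--(e) have classical $\tilde O(M^2)$-time algorithms, and one graph search answers a query in~(f). In~(a), factor $2$ is achievable in $\tilde O(M^{3/2})$ time \cite{dv20}. The gadgets behind the corollary are adapted from earlier reductions \cite{vw18,av14,lvw18,ar18,lv20,dv20}. The new input is Theorem~\ref{thm:cycle}. Appendix~\ref{app:others} proves each part.

\subsection{Label memory and A* expansions}

With no tests, the graph $H$ is already hard for every heuristic of the form~\eqref{eq:heuristic}.

\begin{proposition}[Demand that defeats almost linear memory]
\label{prop:labels}
For every $B\geq1$, there are a connected undirected graph with positive weights and a query distribution with the following properties. The graph has $n=(2B+1)2^{B^2}$ vertices and maximum degree $2^{B+1}$. Every shortest path for a query has $2B$ edges. For any $m\leq2^{B^2-B-2}$ labels and any tie-breaking rule, A* expands at least $n/(4B+2)$ vertices on average.
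\end{proposition}

Since $B\leq\sqrt{\log n}$, even $n/2^{O(\sqrt{\log n})}$ labels per vertex leave $\Omega(n/\sqrt{\log n})$ expansions.

\begin{proof}[Proof sketch]
Every middle vertex $x$ lies on a shortest path for every query $(s_y,t_y)$. A* must expand it unless the heuristic is exact there. The remaining distance is a constant minus $2\langle x,y\rangle$. One signed label can be exact on only one pair $(x,y)$ with a given sum $x+y$. Appendix~\ref{app:labels} does the count.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The hardness comes from the pairing of sources with targets. In a layered instance, one search decides whether some source reaches some target. Requiring the indices to match lets the query carry half of an assignment around the graph. The weight identity ties that half to every intermediate reading, although no intermediate vertex stores it.

\subsection{Limitations}
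\begin{itemize}
\item \emph{Assumptions.} The running-time bounds are conditional. The reduction and Proposition~\ref{prop:labels} are unconditional.
\item \emph{Graphs and demand.} The hard graphs do not resemble road networks, and each source has a single target. The results say nothing against measured gains on roads, or against guarantees for independently drawn endpoints.
\item \emph{Cycle length.} We determine the limiting exponent only. For fixed $k$, a gap remains between the conditional lower bound $2-6k^{-1/3}$ and the upper bound $2-\Theta(1/k)$. We obtain nothing new for triangles or $4$-cycles.
\item \emph{Undirected girth.} Forgetting directions creates short cycles that do not go around the layers. The reduction therefore does not cover the shortest undirected cycle.
\end{itemize}

\subsection{Future directions}
It remains open whether the Orthogonal Vectors hypothesis already implies the $k$-cycle hypothesis. LRC needs each test to depend on a small part of the assignment, whereas a coordinate of an arbitrary vector depends on its whole index. For routing, a natural next question is how much dependence between source and target a provable speedup can tolerate.

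\section{Conclusion}

We encoded two variables in one register and enforced consistent readings with a telescoping sum of squares. The resulting reduction derives the $k$-cycle hypothesis from SETH and from the hyperclique hypothesis (Theorem~\ref{thm:cycle}). It gives tight quadratic bounds for several basic problems on sparse graphs. Under SETH, no exact method can turn knowledge of the demand into a polynomial saving in total work on all such graphs (Theorem~\ref{thm:routing}). A guarantee of that kind must use further structure in the network or the demand.

\appendix

\section{Extended proofs}

\subsection{Demand-aware routing (Theorem~\ref{thm:routing})}
\label{app:routing}

\begin{proof}
Subdividing each edge of cost $2$ changes $n$ by a constant factor. An algorithm for~(a) would thus give one for~(b), so we prove~(b). We may assume $\eps\leq\alpha$. We show that the algorithm would solve $a$-CNF satisfiability, for every $a$, with a saving in the exponent that does not depend on $a$.

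\emph{Restricted formulas.} We absorb preprocessing by an unbalanced split of the variables, as in \cite{av14}. Put $\gamma=1/(2c+2)$ and $N'=\lceil\gamma N\rceil$. Each assignment $\rho$ to the first $N-N'$ variables leaves a formula on $N'$ variables. Apply the construction in the proof of Theorem~\ref{thm:cycle}(a) to it, with $B=\lceil4(a+2)/\eps\rceil$. If $\rho$ falsifies a clause, all tests reject. Call the result $G_\rho$. The original formula is satisfiable exactly when some $G_\rho$ is positive. By Theorem~\ref{thm:reduction}(b) and Eq.~\eqref{eq:size}, all $G_\rho$ are spanning subgraphs of one instance $\widehat G$ of size at most $M_0=O(2^{(1+\eps/4)N'/2})$.

\emph{Degree reduction.} Put $\lambda=\lceil\log M_0\rceil$. Replace each vertex $v$ of $\widehat G$ by an edge $v^-v^+$. At $v^+$, root a binary tree with one leaf per outgoing arc and all leaves at depth $\lambda$. It is obtained from a complete binary tree by keeping these leaves and their ancestors. At $v^-$, root such a tree for the incoming arcs. For each arc of $\widehat G$, join its two leaves by an edge.

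The resulting undirected graph has maximum degree three and $O(M_0\log M_0)$ vertices. It is divided into levels, with $v^+$ on level $(2\lambda+2)i$ for $v\in V_i$. Every edge joins consecutive levels. The query pairs are $(s_y^+,t_y^+)$, and their levels differ by $L=(2\lambda+2)k$.

Each query pair lies in one component, by Theorem~\ref{thm:reduction}(b). In every component, a vertex on the lowest level has degree at most two. Join one such vertex per component to its own vertex on a new path. The graph is now connected, the maximum degree is still three, and no simple path inside a component can use a new edge. Its vertex count satisfies $D^B\leq n=O(M_0\log M_0)$.

\emph{Costs.} For a restriction $\rho$, give cost $2$ to each leaf-to-leaf edge whose arc is missing from $G_\rho$. Give cost $1$ to all other edges. A path from $s_y^+$ to $t_y^+$ costs at least $L$. It costs exactly $L$ if and only if it climbs one level at every edge and uses no edge of cost $2$. Such paths correspond to the paths that join the terminal pair $y$ in $G_\rho$. The listed distances therefore decide whether $G_\rho$ is positive.

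\emph{Running time.} Split the $D^B$ pairs into $O(n^{1-\alpha})$ lists of length at most $n^\alpha$, and preprocess each list once. Since $n=O(2^{N'})$, this takes $O(n^{c+1})=O(2^{N/2})$ time. For each $\rho$, compute the costs, evaluate all lists, and undo any changes to the stored data. This takes $2^{(1-\eps/4)N'}\poly(N)$ time, as in Theorem~\ref{thm:cycle}(a). The total is
\[
\big(2^{N/2}+2^{N-N'}2^{(1-\eps/4)N'}\big)\poly(N)\leq2^{(1-\gamma\eps/4)N}\poly(N).
\]
For a randomized algorithm, use $O(N)$ independent copies and take majority answers. The cost vectors do not depend on earlier answers, so a union bound covers all $2^{O(N)}$ evaluations. The saving $\gamma\eps/4$ is independent of $a$, which contradicts SETH.
\end{proof}

\subsection{Other sparse graph problems (Corollary~\ref{cor:others})}
\label{app:others}

\begin{proof}
For (a)--(e), take a layered instance of constant depth $k$, size $M$, and $p\geq2$ terminal pairs. Each construction has size $O(M\log M)$, so Theorem~\ref{thm:cycle}(a) applies with $\eps/2$ in place of $\eps$.

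\emph{(a)} The closure has girth $k$ if the instance is positive. Otherwise its girth is at least $2k$.

\emph{(b)} Forget the directions in the closure. Each edge changes the layer by $\pm1$ modulo $k$. Along a $k$-cycle, these changes sum to an odd multiple of $k$, hence to $\pm k$. They all have the same sign, so the cycle comes from a directed one. Subdividing every edge once doubles all cycle lengths and gives the claim for $2k$.

\emph{(c)} Give the terminal indices distinct binary names of length $\lceil\log p\rceil$. For each bit position and each $\sigma\in\{0,1\}$, add a new directed path through layers $1,\ldots,k-1$. It receives arcs from all $s_i$ whose bit is $\sigma$ and sends arcs to all $t_j$ whose bit is not $\sigma$. Now $s_i$ reaches $t_j$ whenever $i\neq j$, and positivity is unchanged.

Forget the directions. Add a path $u_0\cdots u_{k-2}$, join $u_0$ to all of $V_0$, and join $u_{j-1}$ to all of $V_j$ for $1\leq j\leq k-1$. Add a path $c_1\cdots c_k$ and join $c_1$ to all of $V_0$. Give height $j$ to $V_j$ and $u_j$, and height $-j$ to $c_j$. An edge changes the height by at most one.

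A vertex of eccentricity at most $k$ is within distance $k$ of $c_k$, so it is some $c_j$ or some $s_i$. It is also within distance $k$ of $V_k$, so it is some $s_i$. Conversely, $s_i$ is within distance $2$ of the other sources and within distance $j$ of $c_j$. It is within distance $j+1$ of $u_j$ and of every vertex in $V_j$ for $1\leq j<k$, and within distance $k$ of $t_j$ for $j\neq i$. Its eccentricity is thus at most $k$ exactly when $d(s_i,t_i)=k$.

A path of that length gains height at every edge. It cannot visit any $u_j$, because the only lower neighbor of $u_j$ is $u_{j-1}$, and the path starts at $s_i$ rather than $u_0$. It is therefore a directed path of the instance. Hence the radius is at most $k$ if and only if the instance is positive.

\emph{(d)} Give weight $1$ to every arc, and add a path $v_0\to\cdots\to v_p$ of unit weights. Add arcs $v_{i-1}\to s_i$ of weight $2(p-i)+1$ and arcs $t_j\to v_j$ of weight $2j$. A detour from $v_{i-1}$ through the instance to $v_j$ costs $2(p-i)+1+k+2j$. This exceeds its signed advance $j-i+1$ by
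\[
2p+k+(j-i)>0.
\]
A $v_0$--$v_p$ path has length $p$ plus the excesses of its detours, so the added path is the unique shortest one. On any other simple path, the first detour has $j\geq i$, since $v_0,\ldots,v_{i-1}$ have been visited. Its length is at least $3p+k$, with equality exactly for a single detour with $j=i$. The second shortest simple path thus has length $3p+k$ if and only if the instance is positive. That length is also the minimum of the replacement-path lengths.

\emph{(e)} Add the arcs $s_i\to t_i$. They lie on no longer path, because $s_i$ is a source and $t_i$ is a sink. An original arc joins consecutive layers and cannot be bypassed. A new arc can be bypassed exactly when $s_i$ reaches $t_i$ in the instance. The graph therefore equals its transitive reduction if and only if the instance is not positive.

\emph{(f)} Let preprocessing take $O(M^c)$ time, and assume $\eps\leq1$. Use the graphs $G_\rho\subseteq\widehat G$ of Appendix~\ref{app:routing}, with two new vertices $s$ and $t$. Preprocess $\widehat G$ once. For each $\rho$, turn the current graph into $G_\rho$ with at most $M_0$ updates. Then, for each terminal pair, insert $s\to s_i$ and $t_i\to t$, ask whether $s$ reaches $t$, and delete both arcs. This decides positivity with $O(M_0)$ operations, at amortized cost $O(M_0^{2-\eps})$. The running-time calculation and error reduction of Appendix~\ref{app:routing} again contradict SETH.
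\end{proof}

\subsection{Label memory and expansions (Proposition~\ref{prop:labels})}
\label{app:labels}

\begin{proof}
Take the graph $H$ of Section~\ref{sec:pipeline} with $r=0$, $W=1$, and $D=2^B$. It has $2B+1$ layers, each a copy of $[D]^B$. Its weights have absolute value below $2D^2$. Forget the directions and add $C=7BD^2$ to every weight. The graph is connected, has positive weights, and has maximum degree $2D$. Let $v_x$ be the copy of $x$ in layer $B$. The demand is uniform on the pairs $(s_y,t_y)$.

\emph{Distances.} Suppose two vertices are joined by a path that climbs one layer at each of its $\ell\leq2B$ edges. A path between them that ever descends has at least $\ell+2$ edges. It is longer, because
\[
(\ell+2)(C-2D^2)-\ell(C+2D^2)=2C-(4\ell+4)D^2>0.
\]
There is exactly one climbing path from $s_y$ to $v_x$, and exactly one from $v_x$ to $t_y$. For all $x,y\in[D]^B$, we obtain
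\[
d(s_y,v_x)=BC+2\langle x,y\rangle,\qquad d(v_x,t_y)=BC-2\langle x,y\rangle,\qquad d(s_y,t_y)=2BC.
\]
On query $y$, A* therefore expands $v_x$ unless $h(v_x,t_y)=d(v_x,t_y)$.

\emph{Exact pairs.} Let $\phi$ be one of the $2m$ functions $\pm\phi_i$. Call $(x,y)$ \emph{exact} for $\phi$ if $\phi(v_x)-\phi(t_y)=d(v_x,t_y)$. For two exact pairs $(x,y)$ and $(x',y')$,
\[
d(v_x,t_y)+d(v_{x'},t_{y'})=\phi(v_x)-\phi(t_{y'})+\phi(v_{x'})-\phi(t_y)\leq d(v_x,t_{y'})+d(v_{x'},t_y).
\]
This simplifies to $\langle x-x',y-y'\rangle\geq0$. As in Minty's parametrization of monotone sets \cite{m62}, the sum $x+y$ then determines the pair. Indeed, $x+y=x'+y'$ gives $-\|x-x'\|^2\geq0$, so $x=x'$ and $y=y'$. The sum takes at most $(2D)^B$ values.

The heuristic is thus exact on at most $2m(2D)^B\leq D^{2B}/2$ of the $D^{2B}$ pairs $(x,y)$. Averaging over $y$, A* expands at least $D^B/2=n/(4B+2)$ vertices.
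\end{proof}

\end{document}
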